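# Unimodality of the likelihood for two-piece scale and shape Student-$t$ distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Student-$t$ likelihood is unimodal in location and scale whenever there is at least one degree of freedom. We determine exactly how much asymmetry this property tolerates in the double two-piece Student-$t$ family. The answer is a pair of explicit inequalities linking the two tail indices to the skewness at the mode. With a common tail index $\delta$, they say that the ratio of the two scales may not exceed $\sqrt\delta$. With different tails, one index may fall below the Cauchy value, and its infimum is $3-2\sqrt2$. We also show that no density with power tails has the property if the product of its tail indices is less than one, and that double two-piece densities attain this bound. Three other well-known skew-$t$ families lose the property under any amount of skewness, whatever the degrees of freedom.

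## 1. Introduction

We study the likelihood of the double two-piece (DTP) Student-$t$ distribution, which joins two half-$t$ densities with their own scales and degrees of freedom. Rubio and Steel (2015) use the DTP construction to separate skewness in the main body of a distribution from skewness in its tails. We ask which combinations of the two leave the likelihood of location and scale unimodal for every sample. We give a necessary and sufficient condition. It shows that either kind of skewness can destroy unimodality, and that together they can preserve it with a tail far heavier than any symmetric Student-$t$ model allows.

The symmetric case is classical. Copas (1975) proved that the Cauchy likelihood is unimodal in location and scale. Mäkeläinen, Schmidt and Styan (1981), Gabrielsen (1982) and Kent and Tyler (1991) established that the threshold for the Student-$t$ is one degree of freedom, and Dudley, Sidenko and Wang (2009) treat the corresponding functionals. Two structural explanations are known: a reduction to a pure scatter problem, which is special to the symmetric $t$ (Kent, Tyler and Vardi, 1994), and convexity along hyperbolic geodesics (see Ševera, 2023). Arslan and Genç (2003) consider the symmetric generalised $t$, and Arslan and Genç (2009) discuss uniqueness for a skewed version with a common tail index and estimated skewness. Large-sample theory for the DTP $t$ is due to Zhu and Galbraith (2010). Azzalini and Salehi (2019) examine multiple maxima numerically for the skew-$t$ of Azzalini and Capitanio (2003), with all parameters free. We know of no exact criterion for an asymmetric Student-$t$ family. From Copas and from Mäkeläinen et al. we borrow the strategy of showing that every stationary point is a maximum. We also use the standard duality for moment problems (Karlin and Studden, 1966).

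Section 2 sets up the model. Section 3 states the criterion, specialises it to the four-parameter subfamilies, and compares it with other skewing mechanisms. Section 4 gives two illustrations. All proofs are in the Appendix.

## 2. Double Two-Piece Student-$t$ Likelihoods

Following Rubio and Steel (2015), write the left and right scales as $\sigma_1=\sigma b(\gamma)$ and $\sigma_2=\sigma a(\gamma)$, and let $\delta_1,\delta_2>0$ be the degrees of freedom. The DTP $t$ density is $\sigma^{-1}g\{(x-\mu)/\sigma\}$, where

$$
g(z)=g(0)\left(1+\frac{z^2}{q_i^2}\right)^{-(\delta_i+1)/2},\qquad q_1=b(\gamma)\sqrt{\delta_1},\quad q_2=a(\gamma)\sqrt{\delta_2}. \tag{1}
$$

Here and below, $i=1$ for $z<0$ and $i=2$ for $z\ge0$.

Throughout, the shape $(\gamma,\delta_1,\delta_2)$ is fixed, and the likelihood is a function of $(\mu,\sigma)\in\Theta=\mathbb R\times\mathbb R_+$. This is the function maximised when profiling over the shape. Under the benchmark prior $\sigma^{-1}p(\gamma)p(\delta_1,\delta_2)$ of Rubio and Steel, it is also proportional to the conditional posterior density of $(\mu,\log\sigma)$.

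### 2.1 Skewness at the mode

The one-sided second derivatives of $-\log g$ at the mode are $c_i=(\delta_i+1)/q_i^2$. Their ratio is

$$
r=\frac{c_1}{c_2}=\frac{1+1/\delta_1}{1+1/\delta_2}\left(\frac{\sigma_2}{\sigma_1}\right)^2. \tag{2}
$$

It measures main-body skewness: the asymmetry function $\operatorname{CJ}(p)$ of Critchley and Jones (2008) tends to $(\sqrt r-1)/(\sqrt r+1)$ as $p\to1$.

### 2.2 Repeated observations

Suppose that a value $x$ occurs $k$ times in the sample, with $n_1$ observations below it and $n_2$ above it. At $\mu=x$, the likelihood has exact order $\sigma^{n_1\delta_1+n_2\delta_2-k}$ as $\sigma\to0$. We call a sample *regular* if

$$
n_1\delta_1+n_2\delta_2>k\quad\text{for every observed value}. \tag{3}
$$

This excludes only those samples whose likelihood fails to vanish as $\sigma\to0$ at some data point. A sample of $n$ distinct values is regular if $(n-1)\min(\delta_1,\delta_2)>1$.

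## 3. Unimodality of the Likelihood

### 3.1 The five-parameter family

Define

$$
T(r)=\begin{cases}\left(\sqrt2-\sqrt{1-r}\right)^2,&0<r<1/2,\\[2pt] r,&r\ge1/2.\end{cases}
$$

This function is continuous and increasing. It satisfies $T(r)>r$ for $r<1/2$, and $T(0+)=3-2\sqrt2\approx0.172$.

**Theorem 1.** *Consider the model (1) and the condition*

$$
\delta_1\ge T(r)\qquad\text{and}\qquad\delta_2\ge T(1/r). \tag{4}
$$

*(i) If (4) holds, the likelihood of every regular sample has exactly one stationary point, which is its global maximum.*

*(ii) If (4) fails, then for every sufficiently large $n$ there is a sample of $n$ distinct values whose likelihood has at least two global maximisers. There is also a non-empty open set of samples in $\mathbb R^n$ whose likelihood has a saddle point and at least two local maxima.*

Since $3-2\sqrt2>1/6$, part (i) covers all samples of seven or more distinct values. The open set in (ii) has positive probability under the model itself. In the symmetric case, (4) reduces to the known condition $\delta\ge1$.

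The next result describes the pairs of tails that are compatible with unimodality.

**Corollary 1.** *Let $\delta_1\le\delta_2$. Some ratio $\sigma_2/\sigma_1$ satisfies (4) if and only if $\delta_1\ge T(1/\delta_2)$. In particular, a tail index occurs in some model satisfying (4) if and only if it exceeds $3-2\sqrt2$.*

For example, (4) holds for

$$
\delta_1=\delta,\qquad\delta_2=1/\delta,\qquad\sigma_2/\sigma_1=\delta,\qquad 1/2\le\delta\le2. \tag{5}
$$

This curve passes through the Cauchy distribution. At one end, $g(z)$ is proportional, after rescaling, to $(1+z^2)^{-3/4}$ on the left and $(1+z^2)^{-3/2}$ on the right. Its likelihood is unimodal for every regular sample, although this is false for the symmetric density built from its left half. More generally, $\delta_1<1$ forces $r<1$ in (4). A tail heavier than the Cauchy is thus possible only if the main body leans towards it.

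### 3.2 The four-parameter subfamilies

The two-piece scale (TPSC) subfamily has $\delta_1=\delta_2$, and is the skew-$t$ of Hansen (1994) and Fernández and Steel (1998). The two-piece shape (TPSH) subfamily has $\sigma_1=\sigma_2$.

**Corollary 2.** *(i) For the TPSC $t$ with $\delta$ degrees of freedom, (4) is equivalent to*

$$
\max\left\{\frac{\sigma_1}{\sigma_2},\frac{\sigma_2}{\sigma_1}\right\}\le\sqrt\delta .
$$

*(ii) For the TPSH $t$ with $\delta_1\le\delta_2$, (4) is equivalent to*

$$
\frac{\delta_1^2}{1+\delta_1}\ge\frac{\delta_2}{1+\delta_2}.
$$

*This holds for all $\delta_2\ge\delta_1$ if and only if $\delta_1\ge(1+\sqrt5)/2$.*

With inverse scale factors $\{a(\gamma),b(\gamma)\}=\{\gamma,1/\gamma\}$, the condition in (i) reads $\delta\ge\max(\gamma^4,\gamma^{-4})$. With the $\epsilon$-skew parameterisation $\{1-\gamma,1+\gamma\}$, it reads $|\gamma|\le(\sqrt\delta-1)/(\sqrt\delta+1)$. In particular, Copas's theorem fails for every asymmetric two-piece Cauchy distribution. Neither subfamily allows a tail index below one, so the heavier tails of Corollary 1 require both kinds of skewness.

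### 3.3 Other skewing mechanisms

We say that a positive, continuously differentiable density $g$ has *power tails* with indices $\delta_1,\delta_2\in(0,\infty)$ if $-xg'(x)/g(x)$ tends to $\delta_1+1$ as $x\to-\infty$ and to $\delta_2+1$ as $x\to\infty$. For the location-scale family generated by $g$, consider the following weak form of uniqueness.

> **(U)** For infinitely many $n$, every sample of $n$ distinct values has exactly one maximum likelihood estimate of $(\mu,\sigma)$.

For such samples an estimate always exists once $n$ is large (see the proof of Lemma 1). Failure of (U) therefore means that, for every large $n$, some sample has at least two estimates. By Theorem 1, (U) is equivalent to (4) for the DTP $t$.

**Theorem 2.** *Let $g$ have power tails. Then (U) fails in each of the following cases:*

*(i) $\delta_1\delta_2<1$;*

*(ii) $g$ is real analytic, $g'(0)\neq0$, and $-xg'(x)/g(x)=\delta_i+1+o(1/|x|)$ in each tail.*

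Part (i) shows that the densities (5) are extremal among all densities with power tails. Part (ii) concerns mechanisms that move the mode while leaving the tails centred at the origin.

**Corollary 3.** *Property (U) fails for every asymmetric member of the skew-$t$ families of Azzalini and Capitanio (2003), Jones and Faddy (2003), and Rosco, Jones and Pewsey (2011).*

No finite number of degrees of freedom restores uniqueness in these families, however slight the skewness. By contrast, the TPSC $t$ retains it on a whole interval of skewness values for each $\delta>1$.

## 4. Applications

### 4.1 A sample of size three

Take the two-piece Cauchy model with $\sigma_2/\sigma_1=9/4$ and the regular sample $(-16,9,18)$. Consider the point $\mu=0$, $\sigma_1=8$, $\sigma_2=18$. The location scores $2x/(\sigma_i^2+x^2)$ are $-1/10$, $2/45$ and $1/18$. They sum to zero, and their products with the observations sum to $8/5+2/5+1=3$. Both likelihood equations therefore hold.

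The second derivative of the log-likelihood in $\mu$ is $3/800-2/675>0$, so this point is a saddle. As in the proof of Theorem 1(ii), there is a local maximum on each side of it.

### 4.2 Actuarial data

Rubio and Steel (2015) fit TPSC and DTP $t$ models to 1823 reinsurance claims. Table 1 evaluates (4) at their reported shape estimates.

| Model | $\gamma$ | $\delta_1$ | $T(r)$ | $\delta_2$ | $T(1/r)$ | Condition (4) |
|---|---|---|---|---|---|---|
| TPSC $t$ | $-0.59$ | 11.0 | 15.0 | 11.0 | 0.20 | fails |
| DTP $t$ | $-0.57$ | 16.8 | 12.8 | 9.9 | 0.21 | holds |

*Table 1. Aon data: condition (4) at the fitted shapes, in the $\epsilon$-skew parameterisation.*

No value occurs more than 30 times, so the sample is regular. At the DTP shape, the likelihood equations for $(\mu,\sigma)$ thus have a single root. At the TPSC shape some samples have several, although the Aon sample need not be one of them. The boundary of (4) evidently passes through shapes met in practice.

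## 5. Concluding Remarks

Condition (4) identifies all the DTP $t$ shapes whose location-scale likelihood is unimodal for every regular sample. In that region, any root of the two likelihood equations gives the profile likelihood of the shape. Distinct local maxima of the five-parameter likelihood within the region must then have distinct shapes. We make no claim that the profile likelihood of the shape is itself unimodal.

Two questions remain open. One is the smallest sample size at which uniqueness fails for a given shape outside (4). The other is whether some density with power tails satisfies (U) with $\delta_1\delta_2=1$ and $\delta_1<1/2$, which is impossible for the DTP $t$.

## Appendix

### Three skew-$t$ densities

Let $f(\cdot;\delta)$ and $F(\cdot;\delta)$ be the Student-$t$ density and distribution function.

(i) Azzalini and Capitanio (2003), symmetric when $\xi=0$:
$$g(x)=2f(x;\delta)\,F\left(\xi x\sqrt{\frac{\delta+1}{\delta+x^2}};\delta+1\right).$$

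(ii) Jones and Faddy (2003), symmetric when $a=b$:
$$g(x)\propto\left(1+\frac{x}{\sqrt{a+b+x^2}}\right)^{a+1/2}\left(1-\frac{x}{\sqrt{a+b+x^2}}\right)^{b+1/2}.$$

(iii) Rosco, Jones and Pewsey (2011), symmetric when $\epsilon=0$:
$$g(x)=S'(x)f(S(x);\delta),\qquad S(x)=x\cosh\epsilon-\sqrt{1+x^2}\,\sinh\epsilon.$$

### Proofs

For a density $g$ with power tails, put $\rho=-\log g$, $\psi=\rho'$ and $\chi(z)=z\psi(z)$. For a compactly supported probability measure $P$, put

$$
J_P(\mu,\sigma)=\log\sigma+\int\rho\left(\frac{x-\mu}{\sigma}\right)dP(x).
$$

When $P$ is an empirical measure, this is the negative log-likelihood divided by $n$. The point $\theta_0=(0,1)$ is stationary for $J_P$ if and only if

$$
\int\psi\,dP=0,\qquad\int(\chi-1)\,dP=0. \tag{6}
$$

If (6) holds and $\rho$ is $C^2$ near the support of $P$, the Hessian of $J_P$ at $\theta_0$ in the direction $(u,v)$ equals $\int M\,dP$, where

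$$
M(z)=\psi'(z)(u+vz)^2+v^2. \tag{7}
$$

We need three lemmas. The first two hold for general $g$.

**Lemma 1.** *Let $g$ have power tails and satisfy (U). If a finitely supported $P$ satisfies (6), then $\theta_0$ is a global minimiser of $J_P$.*

*Proof.* **Step 1: existence and continuity of estimates.** Choose $1<\alpha<1+\min(\delta_1,\delta_2)$ and $1/\alpha<\beta<1$. Then $\rho(z)\ge\alpha\log^+|z|-C$ for some $C$. Suppose that there is a $c>0$ such that, for every $\mu$, a fraction at least $\beta$ of the observations satisfies $|x_j-\mu|\ge c(1+|\mu|)$. The objective function of the sample is then at least

$$
\log\sigma+\alpha\beta\log^+\{c(1+|\mu|)/\sigma\}-C.
$$

Since $\alpha\beta>1$, this bound has compact sublevel sets in $\Theta$.

For large $n$ the bound applies to every sample of distinct values, with $c$ locally uniform in the sample. So estimates exist for these samples. From now on, let $n$ run through large sample sizes given by (U). The estimate is then unique, and hence a continuous function of the sample. The bound also applies to the grids $\{(j-1/2)/n:1\le j\le n\}$, with $c$ independent of $n$. Their estimates $(m_n,s_n)$ therefore stay in a compact subset of $\Theta$.

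**Step 2: uniform distributions.** For $\omega=(\mu,\sigma)$, let $Q_\omega$ be uniform on $[\mu,\mu+\sigma]$. We claim that the set $E$ of those $\omega$ for which $Q_\omega$ satisfies (6) lies in a compact subset of $\Theta$.

The first equation in (6) says that $\rho(\mu)=\rho(\mu+\sigma)$. The function $\rho$ tends to infinity strictly monotonically in both tails. If one endpoint is large in modulus, it follows that both are, and that they have opposite signs. The mean of $\chi$ then exceeds one, contradicting (6). So the endpoints are bounded on $E$. If $\sigma\to0$ along a sequence in $E$, a limit point of $\mu$ would have $\psi=0$ and $\chi=1$, which is impossible. This proves the claim.

**Step 3: a topological argument.** The map $H_n(\mu,\sigma)=(\mu+\sigma m_n,\sigma s_n)$ is a homeomorphism of $\Theta$. In the coordinates $(\mu,\log\sigma)$, choose a closed disc $D$ whose interior contains $E$ and all the points $H_n^{-1}(\theta_0)$. Give $D$ polar coordinates $(t,\omega)\in[0,1]\times\partial D$. Set $P_{t,\omega}=(1-t)P+tQ_\omega$, and use its quantile function to define

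$$
x_j=n\int_{(j-1)/n}^{j/n}P_{t,\omega}^{-1}(u)\,du+\frac{(1-t)j}{n^2},\qquad j=1,\dots,n.
$$

These values are distinct and depend continuously on the point of $D$. Their estimate is thus a continuous map from $D$ to $\Theta$. By equivariance it equals $H_n$ on $\partial D$. Since a disc does not retract onto its boundary, the map takes the value $\theta_0$ at some $(t_n,\omega_n)$.

Pass to a subsequence with $(t_n,\omega_n)\to(t,\omega)$. The corresponding samples are uniformly bounded, and their empirical measures converge weakly to $P_{t,\omega}$. Hence $\theta_0$ minimises $J_{P_{t,\omega}}$, and $P_{t,\omega}$ satisfies (6). Since $P$ satisfies (6) and $Q_\omega$ does not, we must have $t=0$. ∎

**Lemma 2.** *Let $g$ have power tails and be $C^2$ on $\mathbb R\setminus\{0\}$. For each $(u,v)$, one of the following holds.*

*(a) Some $P$ with finite support in $\mathbb R\setminus\{0\}$ satisfies (6) and $\int M\,dP<0$. In this case (U) fails.*

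*(b) There are constants $\lambda,L$ such that $M+\lambda\psi+L(\chi-1)\ge0$ on $\mathbb R\setminus\{0\}$.*

*Proof.* In case (a), $\theta_0$ does not minimise $J_P$, so (U) fails by Lemma 1. If there is no such $P$, the convex cone generated by the vectors $(\psi(z),\chi(z)-1,M(z))$, $z\ne0$, does not contain $(0,0,-1)$. Separation in $\mathbb R^3$ gives $(\lambda,L,L_0)\neq0$ with $L_0\ge0$ and

$$
\lambda\psi+L(\chi-1)+L_0M\ge0.
$$

Suppose that $L_0=0$. Letting $z$ tend to a mode gives $L\le0$, and letting $z\to\infty$ gives $L\ge0$. Since $\psi$ takes both signs, $\lambda=0$ as well, a contradiction. Dividing by $L_0$ gives (b). ∎

For the DTP $t$ we have

$$
\psi(z)=zw(z),\qquad w(z)=\frac{\delta_i+1}{q_i^2+z^2},\qquad \psi'(z)+w(z)=\frac{2w(z)}{1+z^2/q_i^2}.
$$

Define

$$
N(z)=\frac{2(1+vz)^2}{1+z^2/q_i^2}-1+\lambda z+\frac{L}{c_i}\left(\frac{\delta_iz^2}{q_i^2}-1\right). \tag{8}
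$$

The last term equals $L(\chi-1)/w$. Hence, with $u=1$ in (7),

$$
wN=M+(\lambda+2v)\psi+(L+v^2)(\chi-1). \tag{9}
$$

Note that (4) implies $\delta_1\delta_2\ge1$, because $T(r)\ge r$.

**Lemma 3.** *Condition (4) holds if and only if, for every $v\in\mathbb R$, there are $\lambda,L$ with $N\ge0$ on $\mathbb R\setminus\{0\}$. Under (4), these constants can be chosen so that in addition:*

*(a) if $\delta_1\delta_2>1$, then $N>0$ on at least one of the two open half-lines;*

*(b) if $\delta_1\delta_2=1$, then $N(0\pm)>0$ and $N$ has exactly one zero on each half-line.*

*Proof.* Write $t=L/c_1$, so that $L/c_2=rt$.

**Necessity.** Suppose that $N\ge0$. Letting $z\to\infty$ gives $t\ge0$, and letting $z\to0\pm$ gives $t\le\min(1,1/r)$.

Take $v=-V$ with $V\to\infty$, and write $\lambda=V\ell$, where $\ell$ and $t$ depend on $V$. For fixed $x>0$, the inequalities $N(x/V)\ge0$ and $V^{-2}N(-Vx)\ge0$ read

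$$
2x^2-(4-\ell)x+1-rt\ge o(1),\qquad 2q_1^2-\ell x+t\delta_1x^2/q_1^2\ge o(1).
$$

The error terms do not involve $\ell$, so $\ell$ is bounded. Pass to a subsequence along which $(\ell,t)$ converges. The limits satisfy both inequalities, without error terms, for all $x>0$. Therefore $4-\ell\le2\sqrt{2(1-rt)}$ and $\ell\le2\sqrt{2t\delta_1}$. Adding these gives

$$
\sqrt2\le\sqrt{1-rt}+\sqrt{t\delta_1}.
$$

In particular $t>0$. Writing $rt=\sin^2\phi$ with $0<\phi\le\pi/2$, we obtain

$$
\sqrt{\delta_1/r}\ge\frac{\sqrt2-\cos\phi}{\sin\phi}.
$$

The right side decreases on $(0,\pi/4]$ and has its minimum value $1$ at $\pi/4$. Thus $\delta_1\ge r$. If $r<1/2$, the constraint $\sin^2\phi\le r$ improves this to $\sqrt{\delta_1}\ge\sqrt2-\sqrt{1-r}$. So $\delta_1\ge T(r)$, and reflection gives $\delta_2\ge T(1/r)$.

**Sufficiency.** After reflecting and rescaling $z$, we may assume that $r\le1$, $c_1=1+r$ and $c_2=1+1/r$. Condition (4) then says that $\delta_1\ge T(r)$ and $\delta_2\ge1/r$.

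For fixed $c_i$, both $q_i^2=(\delta_i+1)/c_i$ and $\delta_i/q_i^2$ increase strictly with $\delta_i$. Hence, when $t>0$, $N$ increases strictly with $\delta_i$ on the corresponding open half-line. We may therefore lower the $\delta_i$ when constructing $\lambda$ and $t$.

Let $y=v+\sqrt{1+v^2}>0$, so that $2v=y-1/y$.

*Case 1: $y^2\ge1-2r$.* Lower the indices to $\delta_1=r$ and $\delta_2=1/r$, so that $q_1=q_2=1$. Take

$$
\kappa=\frac{1-r}{2(r+y^2)},\qquad t=\frac12+\kappa,\qquad\lambda=-2v-2\kappa y.
$$

The identity

$$
\frac{2(1+vz)^2}{1+z^2}-1-2vz=\frac{1-z^2}{2}+\frac{(1+yz)^2(1-z/y)^2}{2(1+z^2)}
$$

gives

$$
N(z)=\begin{cases}\dfrac{(1+yz)^2(1-z/y)^2}{2(1+z^2)}+\kappa(z-y)^2,&z>0,\\[10pt](1+yz)^2\left\{\dfrac{(1-z/y)^2}{2(1+z^2)}-\kappa\right\},&z<0.\end{cases}
$$

In this case $0\le2\kappa\le\min(1,y^{-2})$. For $z<0$ it follows that $(1-z/y)^2>1+z^2/y^2\ge2\kappa(1+z^2)$. Thus $N\ge0$, and its only zeros are $y$ and $-1/y$.

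If the original indices have $\delta_1\delta_2>1$, at least one of them was strictly lowered, which gives (a). If $\delta_1\delta_2=1$, neither was lowered. Then $T(r)=r$, so $r\ge1/2$ and Case 1 covers every $v$, with $\kappa<1/2$. Since $N(0+)=1/2+\kappa y^2$ and $N(0-)=1/2-\kappa$, we obtain (b).

*Case 2: $y^2<1-2r$.* Now $r<1/2$. Put $p=\sqrt{1-2r}\in(0,1)$ and $V=-v$. Since $y<p$,

$$
2V>1/p-p>0. \tag{10}
$$

Lower the indices to $\delta_2=1/r$ and $\delta_1=T(r)=2d^2$, where $d=1-\sqrt{(1-r)/2}\in(0,1/2)$. Then $2d^2>r$, $q_2=1$ and $q_1>1$. Take $t=1$.

Consider first $z>0$. Apply $2A^2/B\ge4sA-2s^2B$ with $A=1-Vz$ and $B=1+z^2$, to get

$$
N(z)\ge\{1-r-2(1-s)^2\}+(\lambda-4sV)z+(1-2s^2)z^2.
$$

For $d\le s\le1/2$ the constant and quadratic coefficients are non-negative. So $N\ge0$ on $(0,\infty)$ as soon as $\lambda\ge\Lambda(s)$ for one such $s$, where

$$
\Lambda(s)=4sV-2\sqrt{\{1-r-2(1-s)^2\}(1-2s^2)}.
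$$

Choose $\lambda=\min_{d\le s\le1/2}\Lambda(s)$. Then $\lambda\le\Lambda(1/2)=2V-p$. We claim that

$$
\lambda<h(s):=4sV-4(1-s)\sqrt{s^2-d^2}\qquad\text{for }d<s\le1. \tag{11}
$$

For $d<s\le1/2$ we have

$$
1-r-2(1-s)^2=2(s-d)(2-s-d)>4(s-d)(1-s)
$$

and

$$
1-2s^2\ge2s(1-s)>(s+d)(1-s),
$$

so that $\Lambda(s)<h(s)$. For $s=(1+\eta)/2$ with $0<\eta\le1$, the inequality $4d^2>1-p^2$ gives

$$
4(s^2-d^2)<p^2+2\eta+\eta^2\le(p+\eta/p)^2.
$$

Together with (10), this yields

$$
h(s)\ge2V(1+\eta)-(1-\eta)\left(p+\frac\eta p\right)=2V-p+\eta\left(2V+p-\frac1p\right)+\frac{\eta^2}{p}>2V-p.
$$

This proves (11).

Now consider $z=-q_1x$ with $x>0$, and put $W=q_1V$. Then $N(z)=x\{K(x)-q_1\lambda\}$, where

$$
K(x)=\frac{4W+2(W^2-1)x}{1+x^2}+2d^2x.
$$

For $0\le x\le W$ the numerator is $2W+2(W-x)+2W^2x\ge2W(1+x^2)$. Hence $K(x)\ge2W>q_1\lambda$ on this interval. Since $K(x)\to\infty$, it remains to examine the critical points of $K$ in $(W,\infty)$.

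For $x>W$, let $s=(1+Wx)/(1+x^2)\in(0,1)$. Direct calculation gives

$$
K(x)=4sW-\frac{2(1-s)^2}{x}-2(s^2-d^2)x,\qquad K'(x)=\frac{2(1-s)^2}{x^2}-2(s^2-d^2).
$$

At a critical point, therefore, $s>d$ and $(1-s)/x=\sqrt{s^2-d^2}$. Using $q_1>1$ and (11),

$$
K(x)=4sW-4(1-s)\sqrt{s^2-d^2}\ge q_1h(s)>q_1\lambda.
$$

Thus $N>0$ on $(-\infty,0)$, which also gives (a). ∎

#### Proof of Theorem 1

Take a regular sample with empirical measure $P$, and write $z_j=(x_j-\mu)/\sigma$. The function $\chi(z)=(\delta_i+1)z^2/(q_i^2+z^2)$ is $C^1$, with $z\chi'(z)>0$ for $z\ne0$. For fixed $\mu$, the sum $\sum_j\chi(z_j)$ decreases strictly to zero as $\sigma$ increases. By (3), its limit as $\sigma\to0$ exceeds $n$. Hence $J_P(\mu,\cdot)$ has a unique stationary point $\hat\sigma(\mu)$. This point is its minimiser, solves $\sum_j\chi(z_j)=n$, and is $C^1$ in $\mu$ by the implicit function theorem.

The profile $G(\mu)=J_P(\mu,\hat\sigma(\mu))$ has the continuous derivative

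$$
G'(\mu)=-\frac{1}{n\hat\sigma(\mu)}\sum_j\psi(z_j).
$$

This is negative to the left of the data and positive to the right. Its zeros correspond to the stationary points of the likelihood.

(i) It suffices to show that both one-sided derivatives $G''_\pm$ of $G'$ are positive at every zero of $G'$. Then $G'$ has exactly one zero, which minimises $G$.

By equivariance, assume that the zero is $\mu=0$ and that $\hat\sigma(0)=1$. Put $v=\hat\sigma'(0)$, so that $dz_j/d\mu=-(1+vx_j)$ at this point. Differentiating $G'$ and the scale equation, and using (6), gives

$$
nG''_\pm(0)=\sum_j\psi'(x_j\mp)(1+vx_j),\qquad 0=nv+\sum_jx_j\psi'(x_j\mp)(1+vx_j).
$$

The one-sided limits matter only when $x_j=0$. Add $v$ times the second equation to the first. By (6) and (9), with the constants of Lemma 3,

$$
nG''_\pm(0)=\sum_jM(x_j\mp)=\sum_j(wN)(x_j\mp)\ge0.
$$

By (6) there are observations on both sides of zero. If $\delta_1\delta_2>1$, the sum is therefore positive by Lemma 3(a). If $\delta_1\delta_2=1$, Lemma 3(b) shows that it can vanish only when the sample takes exactly two values. Let $k_1$ and $k_2$ be the multiplicities of the smaller and the larger value. Then (3) requires $k_2\delta_2>k_1$ and $k_1\delta_1>k_2$, which contradicts $\delta_1\delta_2=1$.

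(ii) By Lemma 3 and (9), alternative (b) of Lemma 2 fails for some direction $(1,v)$. So alternative (a) holds and (U) fails. This is the first assertion.

For the measure $P$ in alternative (a), the Hessian of $J_P$ at $\theta_0$ has a negative direction, while its $(\sigma,\sigma)$ entry is $\int z\chi'(z)\,dP(z)>0$. Thus $\theta_0$ is a non-degenerate saddle. For large $n$, place $n$ distinct points close to the atoms of $P$, in nearly the same proportions. No atom is at zero, so the objective function of this sample is $C^2$-close to $J_P$ near $\theta_0$. It therefore has a non-degenerate saddle, and so do those of all nearby samples.

These samples are regular for large $n$, and $G$ has a strict local maximum at the saddle. Since $G$ decreases to the left of the data and increases to the right, it has a local minimum on each side. Each of these gives a local maximum of the likelihood. ∎

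#### Proof of Corollaries 1 and 2

If (4) holds, then $\delta_2\ge T(1/r)\ge1/r$, so $\delta_1\ge T(r)\ge T(1/\delta_2)$. Conversely, $\delta_2\ge\delta_1\ge T(1/\delta_2)$ implies $\delta_2\ge1$, and then $r=1/\delta_2$ satisfies (4). As $\delta_2\to\infty$, $T(1/\delta_2)$ decreases strictly to $3-2\sqrt2$. This proves Corollary 1.

For the TPSC $t$ we have $r=(\sigma_2/\sigma_1)^2$, and $\max\{T(r),T(1/r)\}=\max(r,1/r)$. For the TPSH $t$ with $\delta_1\le\delta_2$ we have $r=(1+1/\delta_1)/(1+1/\delta_2)\ge1$. The first inequality in (4) is then $\delta_1\ge r$, which is the stated condition. It implies the second, since $\delta_2\ge\delta_1\ge1\ge T(1/r)$. It holds for all $\delta_2\ge\delta_1$ exactly when $\delta_1^2\ge1+\delta_1$. ∎

#### Proof of Theorem 2

Suppose that (U) holds.

(i) Since $\chi(0)=0$ and both tail limits of $\chi$ exceed one, there are $z_1<0<z_2$ with $\chi(z_i)=1$. The values $\psi(z_i)=1/z_i$ have opposite signs. Some $P$ with masses $p_1,p_2$ at these two points therefore satisfies (6). By Lemma 1, $J_P$ is bounded below. As $\sigma\to0$,

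$$
J_P(z_2,\sigma)=\{p_1(\delta_1+1)-1+o(1)\}\log(1/\sigma).
$$

Hence $p_1\ge1/(\delta_1+1)$, and likewise $p_2\ge1/(\delta_2+1)$. Since $p_1+p_2=1$, we get $\delta_1\delta_2\ge1$.

(ii) Let $x_0$ be a global mode of $g$, so that $x_0\ne0$. Replace $g$ by $g(x_0+\cdot)$, which generates the same family. In each tail,

$$
\chi(z)=(\delta_i+1)(1-x_0/z)+o(1/|z|).
$$

So in one of the tails $\chi$ eventually exceeds its limit.

Apply Lemma 2 with $(u,v)=(0,1)$, for which $M=z\chi'-(\chi-1)$. It gives constants $\lambda,L'$ with

$$
z\chi'(z)+\lambda\psi(z)+L'\{\chi(z)-1\}\ge0,\qquad z\neq0.
$$

Letting $z\to0$ shows that $L'\le0$. If $L'<0$, then $\liminf_{z\to\infty}z\chi'(z)>0$, which is impossible because $\chi$ is bounded. So $L'=0$. At the origin, the analytic function $\psi$ has a zero of odd order, and $z\chi'$ vanishes to a higher order. This forces $\lambda=0$. Hence $\chi$ is non-decreasing in $|z|$ on each half-line and never exceeds its tail limit there, a contradiction. ∎

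#### Proof of Corollary 3

The three densities are positive and real analytic. In each tail they have the form $|x|^{-\delta_i-1}R_i(x^{-2})$, with $R_i$ analytic and positive near zero. Here $(\delta_1,\delta_2)=(2a,2b)$ for the second density and $\delta_1=\delta_2=\delta$ for the other two. Thus $-xg'(x)/g(x)=\delta_i+1+O(x^{-2})$. The values of $g'(0)/g(0)$ are, respectively,

$$
2\xi\sqrt{1+1/\delta}\,f(0;\delta+1),\qquad\frac{a-b}{\sqrt{a+b}},\qquad\frac{1+\delta\sinh^2\epsilon}{\delta+\sinh^2\epsilon}\,\tanh\epsilon .
$$

These vanish only in the symmetric cases, so Theorem 2(ii) applies. ∎

## References

Arslan, O. and Genç, A. İ. (2003). Robust location and scale estimation based on the univariate generalized $t$ (GT) distribution. *Communications in Statistics – Theory and Methods* 32, 1505–1525.

Arslan, O. and Genç, A. İ. (2009). The skew generalized $t$ distribution as the scale mixture of a skew exponential power distribution and its applications in robust estimation. *Statistics* 43, 481–498.

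Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *Journal of the Royal Statistical Society B* 65, 367–389.

Azzalini, A. and Salehi, M. (2019). Some computational aspects of maximum likelihood estimation of the skew-$t$ distribution. arXiv:1907.10397.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62, 701–704.

Critchley, F. and Jones, M. C. (2008). Asymmetry and gradient asymmetry functions: density-based skewness and kurtosis. *Scandinavian Journal of Statistics* 35, 415–437.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Annals of Statistics* 37, 939–960.

Fernández, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. *Journal of the American Statistical Association* 93, 359–371.

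Gabrielsen, G. (1982). On the unimodality of the likelihood for the Cauchy distribution: some comments. *Biometrika* 69, 677–678.

Hansen, B. E. (1994). Autoregressive conditional density estimation. *International Economic Review* 35, 705–730.

Jones, M. C. and Faddy, M. J. (2003). A skew extension of the $t$-distribution, with applications. *Journal of the Royal Statistical Society B* 65, 159–174.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Kent, J. T. and Tyler, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. *Annals of Statistics* 19, 2102–2119.

Kent, J. T., Tyler, D. E. and Vardi, Y. (1994). A curious likelihood identity for the multivariate $t$-distribution. *Communications in Statistics – Simulation and Computation* 23, 441–453.

Mäkeläinen, T., Schmidt, K. and Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *Annals of Statistics* 9, 758–767.

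Rosco, J. F., Jones, M. C. and Pewsey, A. (2011). Skew $t$ distributions via the sinh-arcsinh transformation. *TEST* 20, 630–652.

Rubio, F. J. and Steel, M. F. J. (2015). Bayesian modelling of skewness and kurtosis with two-piece scale and shape distributions. *Electronic Journal of Statistics* 9, 1884–1912. arXiv:1406.7674.

Ševera, P. (2023). The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

Zhu, D. and Galbraith, J. W. (2010). A generalized asymmetric Student-$t$ distribution with application to financial econometrics. *Journal of Econometrics* 157, 297–305.
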